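# Budget-Constrained Bandits with Multiple Plays and Advice: Every Two Bits Halve the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a player must be told about the future in the adversarial bandit problem of Zhou and Tomlin, where $K$ out of $N$ arms are played per round until their costs exhaust a budget $B$. Without such information, the regret against the best fixed set of arms is linear in $B$. Naming that set removes the regret, but takes $\log_2\binom NK$ bits.

Firstly, we show that $b$ bits of advice suffice for regret $O(B2^{-b/2}+\sqrt{NB\log B})$ under semi-bandit feedback. Thus $\log_2(B/N)$ bits restore square-root regret, however many arms are played.

Secondly, we prove a lower bound of order $\Omega(B2^{-b/2}+\sqrt{NB})$ when $N\ge 2K$ and $K$ exceeds a constant multiple of $b+1$. Its first term persists if the optimal gain and stopping time are known exactly. With $d$ budgets, the tight first term is $B2^{-b/(2d)}$.

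## 1 Introduction

In the adversarial multi-armed bandit problem (Auer et al. 2002), a player who knows nothing about future rewards can do almost as well as the best fixed arm. Advance knowledge of the optimal gain $G_{\max}$ helps to tune the learning rate, and a doubling scheme makes even that unnecessary.

Zhou and Tomlin (2018) added two features found in applications such as online advertising: several arms are played at once, and each play is charged to a budget. Their algorithm `Exp3.M.B` weighs arms by reward minus cost. It receives one number about the future, a bound on $G_{\max}$, and is stated to have regret $O(\sqrt{NB\log(N/K)})$. However, the player and the best fixed set need not run out of money in the same round, and the stated bound does not hold in general. We will see that it fails even if $G_{\max}$ is known exactly.

This raises the question studied here: *how much must the player be told in advance for such a bound to become true?* We determine the tradeoff between the length $b$ of the message and the minimax regret. It is $B2^{-b/2}+\sqrt{NB}$, up to a constant factor in the first term and a factor $O(\sqrt{\log B})$ in the second.

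The optimal message does not describe any arm. Half of its bits encode a price at which cost is converted into reward. The other half encode the round at which one of two learners with neighboring prices is switched off. Our lower bound shows that no encoding can save either half.

### Related Work

Adversarial bandits with multiple plays and no costs were analyzed by Uchiya, Nakamura, and Kudo (2010). Prices for resources are a standard tool in bandits with knapsacks (Badanidiyuru, Kleinberg, and Slivkins 2013; Immorlica et al. 2019). Balseiro and Gur (2019) and Immorlica et al. (2019) showed that the choice between spending and saving forces linear regret in adversarial models with a time horizon. The case $b=0$ of our lower bound is the same phenomenon. It also rules out the $O(\sqrt B)$ bound stated for $K=1$ by Rangi, Franceschetti, and Tran-Thanh (2019).

The closest positive results supply a spending plan and compete with strategies that follow it (Stradi et al. 2025; Braverman et al. 2026). Under full information, the latter paper obtains regret $O((D+\sqrt T)\sqrt{\log F})$ over $T$ rounds against $F$ experts whose cumulative spending stays within $D$ of the plan. Describing a plan to accuracy $\varepsilon B$ takes order $1/\varepsilon$ bits. We reach regret $\varepsilon B$ with $2\log_2(1/\varepsilon)+O(1)$ bits, under semi-bandit feedback.

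Prices have served as predictions in problems where each round's options are visible before the choice. An et al. (2024) use predicted shadow prices under a non-degeneracy assumption. Daneshvaramoli et al. (2025) show that, because of ties, even the exact threshold price leaves a competitive ratio of 2 in online knapsack. The last stage of our hard instance uses ties in the same way. For advice complexity in general we refer to Emek et al. (2011) and Mikkelsen (2016). Böckenhauer et al. (2014) obtain ratio $1+\varepsilon$, for constant $\varepsilon$, in online knapsack with $n$ items and $O(\log n)$ bits. We are not aware of an earlier tight tradeoff between advice and regret for budgeted bandits.

## 2 Main Results

Section 2.1 defines the model and states our bounds for one budget, and Section 2.2 extends them to several budgets. Table 1 gives an overview. The main arguments are in Section 3, and the remaining details are in the appendix.

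| Algorithm | Known in advance | Upper bound | Lower bound | Source |
|---|---|---|---|---|
| `Exp3.M` | all costs equal 1 | $O(\sqrt{NB\log(N/K)})$ | $\Omega((1-K/N)^2\sqrt{NB/K})$ | Uchiya et al. (2010) |
| Best fixed set | $\lceil\log_2\binom NK\rceil$ bits | $0$ | | trivial |
| Any | $G_{\max}$ and $\tau^*$ | $O(B)$ | $\Omega(B)$ | Theorem 3 |
| `Relay` | $b$ bits | $O(B2^{-b/2}+\sqrt{NB\log B})$ | $\Omega(B2^{-b/2}+\sqrt{NB})$ | Theorem 1 |
| `Relay`, $d$ budgets | $b$ bits | $O(B2^{-b/(2d)}+\sqrt{NB\log B})$ | $\Omega(B2^{-b/(2d)}+\sqrt{NB})$ | Theorem 5 |

*Table 1: Regret as a function of the information given in advance.*

### 2.1 Adversarial Setting with Advice

Throughout, $1\le K\le N$, $B\ge N\ge2$ and $0<c_{\min}<1$. Let $\rho=1/c_{\min}$ be the largest possible bang-per-buck ratio. No player can pay for more than $T=\lfloor\rho B/K\rfloor$ rounds. Asymptotic notation hides factors that depend only on $c_{\min}$, and $y^+=\max(y,0)$.

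An oblivious adversary fixes a *table* of rewards $r_i(t)\in[0,1]$ and costs $c_i(t)\in[c_{\min},1]$ for $i\in[N]$ and $t\in[T]$. In round $t$, the player selects a set $a_t$ of exactly $K$ arms and observes their individual rewards and costs. We write $r_a(t)=\sum_{i\in a}r_i(t)$, and likewise for other quantities.

Round $t$ is *paid* if $\sum_{t'\le t}c_{a_{t'}}(t')\le B$, and the gain $G$ is the total reward of the paid rounds. For the analysis, we let every strategy keep selecting sets until round $T$, which does not affect its gain. Let $a^*$ be a best fixed set, $G_{\max}$ its gain, and $\tau^*$ its number of paid rounds.

An *algorithm with $b$ bits of advice* draws a random seed, which determines a list of at most $2^b$ deterministic strategies, called *runs*. Before the first round, an oracle that sees the table and the seed names the run to be played. As in Mikkelsen (2016), a randomized algorithm is thus a distribution over deterministic algorithms with advice. If $G_z$ is the gain of run $z$, the minimax regret is

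$$\mathcal R_b=\inf_{\text{algorithms}}\ \sup_{\text{tables}}\ \mathbb E\Big[G_{\max}-\max_zG_z\Big].$$

**Theorem 1.** *If $N\ge2K$ and $K\ge\max(25,10^4b)$, then*

$$\mathcal R_b=\Omega\big(B2^{-b/2}+\sqrt{NB}\big)\qquad\text{and}\qquad\mathcal R_b=O\big(B2^{-b/2}+\sqrt{NB\log B}\big).$$

Within this range, regret $\varepsilon B$ therefore takes $2\log_2(1/\varepsilon)\pm O(1)$ bits, as long as $\varepsilon B$ exceeds a constant multiple of $\sqrt{NB\log B}$.

#### Upper Bounds on the Regret

Suppose a bandit algorithm maximizes reward minus $\lambda$ times cost. Its regret is small if, by round $\tau^*$, it has spent about as much as $a^*$. A low price $\lambda$ encourages spending and a high price discourages it, so one hopes for a suitable value in between. The obstacle is that spending is not continuous in $\lambda$: one changed action changes the feedback, and with it all later actions.

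Algorithm `Relay` removes this discontinuity. Independent fair coins $\xi_t\in\{0,1\}$, which are part of the seed, split the rounds into two classes. Each learner learns only from one class, its *home* rounds, but proposes a set in every round. Two learners with different homes can then share the game without influencing each other, and either can be switched off at any time.

The learners themselves are standard. They combine implicit exploration (Neu 2015), a floor on the weights (Herbster and Warmuth 2001), and dependent rounding (Gandhi et al. 2006), which samples a $K$-set with any prescribed marginals summing to $K$. For $\delta\in(0,1)$, let

$$\Lambda=\log\frac{12NT^3}{\delta},\qquad\gamma=\sqrt{\frac{K\Lambda}{NT}},\qquad\mathcal P=\Big\{p\in\big[\tfrac K{NT},1\big]^N:\sum_ip_i=K\Big\},$$

and let $D(p,w)=\sum_i\big(p_i\log(p_i/w_i)-p_i+w_i\big)$.

> **Algorithm 1: Learner with losses $\ell_i(t)\in[0,1]$ and home $e_0$**
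>
> **Initialize:** $p_i(1)=K/N$. In each round $t$:
>
> 1. Propose a $K$-set $a_t$ that contains each arm $i$ with probability $p_i(t)$.
> 2. Set $\hat\ell_i(t)=\ell_i(t)\,\mathbb 1(i\in a_t,\ \xi_t=e_0)\,/\,(p_i(t)+\gamma)$.
> 3. Set $w_i=p_i(t)e^{-\gamma\hat\ell_i(t)}$ and $p(t+1)=\arg\min_{p\in\mathcal P}D(p,w)$.

Let $M=\min(T,\lceil2^{b/2}/3\rceil)$. For $j=0,\dots,M$, *learner $j$* has its own random bits in the seed, home $j\bmod2$, price $\lambda_j=\rho j/M$, and losses

$$\ell^j_i(t)=c_{\min}\big[1-r_i(t)+\lambda_j\,(c_i(t)-c_{\min})\big]\in[0,1].\tag1$$

> **Algorithm 2: `Relay` with advice $z\in\{0,\dots,2M^2\}$**
>
> **Initialize:** Write $z=2Mj\pm q$ with $0\le q\le M$, taking the smaller $j$ if there is a choice. Learner $j$ is the *host*. Learner $j\pm1$, with the same sign, is the *guest* until round $t_q=\lfloor qT/M\rfloor$. In each round $t$:
>
> 1. If $t\le t_q$ and $\xi_t\ne j\bmod2$, play the guest's proposal. Otherwise play the host's proposal.
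> 2. If $t$ is a home round of the learner just followed, pass it the observed rewards and costs.

For $b\le1$ we use only run $z=0$.

**Theorem 2.** *`Relay` uses at most $b$ bits. For every table, with probability at least $1-\delta$,*

$$G_{\max}-\max_zG_z\le6\rho(\rho-1)\,B\,2^{-b/2}+23\rho^{3/2}\sqrt{NB\Lambda}.$$

The oracle's access to the seed is needed neither for logarithmic advice nor for the rate $2^{-b/2}$.

**Proposition 1.** *Suppose the oracle sees only the table.*

*(a) A deterministic algorithm with $O(\log B)$ bits achieves regret $O(\sqrt{NB\log B})$.*

*(b) A randomized algorithm with $b$ bits achieves expected regret $O\big(B2^{-b/2}+B^{3/4}(N\log B)^{1/4}\big)$.*

#### Lower Bounds on the Regret

Let $\theta=c_{\min}(1-c_{\min})/4$. We have not optimized the constants below.

**Theorem 3.** *Let $B\ge9(b+1)K/\theta$, and assume either*

*(i) $N\ge2K$ and $K\ge\max(12,2b)$, or*

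*(ii) $N\ge2^{b+2}K$.*

*Then*

$$\mathcal R_b\ge2^{-21}(\rho-1)\,B\,2^{-b/2}.$$

*This holds even if the player is also told $G_{\max}$ and $\tau^*$, and sees all rewards and costs of the current round before choosing. With an extra factor $(1-c_{\min})/2$, it holds for tables in which every reward is at least the corresponding cost.*

The last sentence covers the individual rationality assumption of Zhou and Tomlin. Case (ii) includes single plays. For $K=1$ and large $B$, the regret is still $\Omega(B/\sqrt N)$ with $\lfloor\log_2N\rfloor-2$ bits, although $\lceil\log_2N\rceil$ bits remove it.

The next result shows that short advice does not remove the cost of learning either.

**Theorem 4.** *If $N\ge2K$ and $K\ge\max(25,10^4b)$, then $\mathcal R_b\ge\sqrt{NB}/300$, even when all costs equal 1.*

### 2.2 Multiple Budgets

Now let each play incur $d$ costs $c_{i,l}(t)\in[c_{\min},1]$, $l\in[d]$, which are charged to $d$ separate budgets of size $B$. The game ends when any budget is exceeded.

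**Theorem 5.** *With constants that may depend on $d$,*

$$\mathcal R_b=O\big(B2^{-b/(2d)}+\sqrt{NB\log B}\big).$$

*Moreover, there is a constant $C=C(d,c_{\min})$ such that $N\ge2K$ and $K\ge C(b+1)$ imply*

$$\mathcal R_b=\Omega\big(B2^{-b/(2d)}+\sqrt{NB}\big).$$

## 3 Proofs

### Proof of Theorem 1

The upper bound is Theorem 2 with $\delta=1/(2T)$, since $G_{\max}\le KT$. If $B\ge9(b+1)K/\theta$, the lower bound follows from Theorems 3 and 4. Otherwise, $(b+1)2^{-b}\le1$ gives $B2^{-b/2}\le3\sqrt{NB/\theta}$, and Theorem 4 suffices. ∎

### Proof of Theorem 2

The proof uses four lemmas. The first replaces the two stopping times by one. For a sequence of plays, define the excess reward and the excess cost

$$X=\sum_{t\le\tau^*}\big(r_{a_t}(t)-r_{a^*}(t)\big),\qquad Y=\sum_{t\le\tau^*}\big(c_{a_t}(t)-c_{a^*}(t)\big).$$

**Lemma 1.** $G_{\max}-G\le-X+\rho Y^++K$.

*Proof.* Let $\tau$ be the number of paid rounds. If $\tau\ge\tau^*$, then $G\ge G_{\max}+X$. Otherwise, the first $\tau+1$ rounds cost more than $B$, while $a^*$ spends at most $B$ in $\tau^*$ rounds. Hence $Y\ge(\tau^*-\tau-1)Kc_{\min}$, and

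$$G\ge G_{\max}+X-K(\tau^*-\tau)\ge G_{\max}+X-\rho Y-K.\qquad∎$$

The second lemma says that a learner's proposals are good on every interval, also away from home. We state it for coins with any number of faces, as Theorem 5 requires, and prove it in Appendix A. Put $\Gamma=\sqrt{NKT\Lambda}$.

**Lemma 2.** *Let the $\xi_t$ be independent and uniform on $F\ge2$ faces, and let $\Lambda\ge\max(1,\log(NT))$. Fix a $K$-set $a$, an interval $I\subseteq[T]$ and a face $e$. With probability at least $1-(N+2)\exp(-\Lambda)$, the proposals of Algorithm 1 satisfy*

$$\sum_{t\in I:\ \xi_t=e}\big(\ell_{a_t}(t)-\ell_a(t)\big)\le7\Gamma.$$

Let $J_z(t,e)$ be the learner that run $z$ follows in round $t$ if $\xi_t=e$.

**Lemma 3.**

*(a) If $J_z(t,e)=j'$, then $J_z(t',j'\bmod2)=j'$ for all $t'\le t$.*

*(b) The functions $J_z(t,\cdot)$ and $J_{z+1}(t,\cdot)$ differ for at most $2T/M$ values of $t$.*

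*Proof.* (a) The host is followed in all of its home rounds. The guest is followed in all of its home rounds up to $t_q$, and never later.

(b) The index $2Mj+M=2M(j+1)-M$ has two representations. Both give the same rule, namely to follow whichever of $j$ and $j+1$ is at home. For $q=0$ the sign is irrelevant. We may therefore represent $z$ and $z+1$ with the same host and sign, and with consecutive values of $q$. The two rules differ only between the two departure times, which are at most $\lceil T/M\rceil\le2T/M$ apart. ∎

By part (a), whenever a run follows a learner, that learner has received the feedback from all of its earlier home rounds. Its proposal is thus the one it would make when running alone, and *does not depend on $z$*. By part (b), the excess costs of neighboring runs satisfy, for every seed,

$$|Y_{z+1}-Y_z|\le2\beta,\qquad\text{where }\beta=(1-c_{\min})KT/M.\tag2$$

Next, apply Lemma 2 with $a=a^*$ to all $M+1\le2T$ learners, all intervals and both faces. The total failure probability is at most $2T\cdot T^2\cdot2\cdot3N\exp(-\Lambda)=\delta$. Assume that no failure occurs.

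For run $z$, the rounds up to $\tau^*$ fall into three pieces: the host's home rounds, the other rounds up to $t_q$, and the other rounds after $t_q$. Each piece has the form covered by Lemma 2, and a single learner $j'$ is followed on it. By (1), the excess reward minus $\lambda_{j'}$ times the excess cost on this piece is at least $-7\rho\Gamma$.

Let $\lambda(z)$ be the host's price. Replacing $\lambda_{j'}$ by $\lambda(z)$ changes each round's term by at most $(\rho/M)K(1-c_{\min})$. Therefore, for all $z$,

$$X_z-\lambda(z)Y_z\ge-\alpha,\qquad\text{where }\alpha=21\rho\Gamma+\rho\beta.\tag3$$

**Lemma 4.** *If real numbers $X_z,Y_z$, $0\le z\le2M^2$, satisfy the inequalities in (2) and (3) for some $\alpha,\beta\ge0$, then some $z$ has $-X_z+\rho Y_z^+\le\alpha+\rho\beta$.*

*Proof.* By (3), it suffices to find $z$ with $\rho Y_z^+-\lambda(z)Y_z\le\rho\beta$.

- If $Y_0\le0$, take $z=0$, which has price $0$.
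- If $Y_{2M^2}\ge0$, take $z=2M^2$, which has price $\rho$.
- Otherwise $Y_z$ changes sign, so (2) gives a $z$ with $|Y_z|\le\beta$. Now use $0\le\lambda(z)\le\rho$. ∎

For $b\le1$ we have $M=1$ and $|Y_0|\le\beta$, so the conclusion of Lemma 4 holds with $z=0$. In all cases, Lemma 1 shows that some run has regret at most

$$K+21\rho\Gamma+2(\rho-1)KT/M.$$

The stated bound follows from $1/M\le3\cdot2^{-b/2}+1/T$, $KT\le\rho B$ and $K\le\Gamma$.

It remains to count the runs. For $b\in\{2,3\}$ we have $M=1$, which gives three runs. For $b\ge4$ we have $M\le\frac7{12}2^{b/2}$, so $2M^2+1\le2^b$. ∎

### Proof of Proposition 1

Part (a) adds the index of a good seed to the advice, following Newman (1991) and Böckenhauer et al. (2011). Part (b) restarts `Relay` on independent blocks, so that its spending concentrates. Both arguments are given in Appendix A.

### Proof of Theorem 3

Let $k=\lceil(b+1)/2\rceil$. We construct $4^k\ge2^{b+1}$ tables such that no deterministic strategy does well on two of them. They are indexed by signs $\sigma\in\{-1,1\}^k$, which encode a price, and by $v\in\{0,\dots,2^k-1\}$, which encodes how much to spend at exactly that price. Put

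$$n=\Big\lceil\frac{B}{K(3c_{\min}+2\theta)}\Big\rceil,\qquad\Sigma=B-3nKc_{\min}.$$

Since $3c_{\min}+2\theta\le\min(3,4c_{\min})$, we have $nK\ge\rho B/4$ and $n\ge3(b+1)/\theta\ge4k$. The definition of $n$ gives $2nK\theta-3K\le\Sigma\le2nK\theta$, and hence

$$nK\theta\le\Sigma\le2nK\theta.\tag4$$

The game has three phases of $n$ rounds each.

**Phase 1.** This phase consists of stages $h=k,k-1,\dots,1,0$, in that order. Stage $h\ge1$ lasts $n_h=\lceil(4/5)^hn/16\rceil$ rounds. These lengths sum to at most $n/4+k$, which leaves $n_0\ge n/2$ rounds for stage 0.

During stage $h$, each arm has a *size* $x\in[0,\theta]$. Its cost is $c_{\min}+x$ and its reward is $s_hx$. To define the slopes $s_h$, let

$$\Delta_h=\frac\rho{24}\,2^{-k}\Big(\frac{25}{16}\Big)^h,\qquad f_h=\Delta_h+\sum_{1\le h'<h}f_{h'}\qquad(1\le h\le k),$$

and set $s_h=\rho/2+\sum_{h'>h}\sigma_{h'}f_{h'}$ for $0\le h\le k$. We have

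$$\sum_{h=1}^kf_h=\sum_{h=1}^k2^{k-h}\Delta_h\le\frac\rho{24}\sum_{h\ge1}\Big(\frac{25}{32}\Big)^h<\frac\rho6.$$

All slopes therefore lie in $[\rho/3,2\rho/3]$, and all rewards lie in $[0,1]$. The slopes perform a binary search for the price $\lambda=s_0$, with margins

$$\sigma_h(\lambda-s_h)\ge f_h-\sum_{1\le h'<h}f_{h'}=\Delta_h\qquad(h\ge1).\tag5$$

The sizes do not depend on $(\sigma,v)$. We define them together with a *target set*, which does.

*Case (i).* Each stage has its own special arms, and all other arms have size 0 during that stage.

- Stage $h\ge1$ has $K_h=\lceil(4/5)^hK/32\rceil$ special arms of size $\theta$.
- Stage 0 has $K_0=\lceil K/8\rceil$ special arms of size $\theta$, and $k$ more of sizes $\theta/2,\dots,\theta/2^k$.

There are at most $K/4+2k+1\le K/4+b+3\le K$ special arms in total. The target set contains the special arms of every stage $h\ge1$ with $\sigma_h=-1$. It also contains stage-0 arms of total size $\theta K_0v2^{-k}$, chosen by binary expansion. It is completed with non-special arms, of which there are at least $K$.

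*Case (ii).* As $4^k\le2^{b+2}$, we can assign each label $(\sigma',v')$ to $K$ arms. In stage $h\ge1$, such an arm has size $\theta$ if $\sigma'_h=-1$, and size 0 otherwise. In stage 0 it has size $\theta v'2^{-k}$. Unlabeled arms have size 0. The target set consists of the arms labeled $(\sigma,v)$. Put $K_h=K$ for all $h$.

For a sequence of plays, let $Z_h$ be the total size played in stage $h$. Let $Z=\sum_hZ_h\le nK\theta$, and let $V=\sum_hs_hZ_h$ be the reward from Phase 1. Stars denote the values for the target set. In both cases, for $h\ge1$,

$$0\le Z_h\le W_h:=n_hK_h\theta,\qquad Z_h^*=W_h\,\mathbb 1(\sigma_h=-1),\qquad Z_0^*=n_0K_0\theta v2^{-k}.\tag6$$

**Phase 2.** Every arm has cost $c_{\min}+(\Sigma-Z^*)/(nK)$ and reward $1-V^*/(nK)$. By (4), this cost lies in $[c_{\min},c_{\min}+2\theta]$.

**Phase 3.** Every arm has cost $c_{\min}$ and reward 1. After round $3n$, all costs are $c_{\min}$ and all rewards are 0.

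**Lemma 5.** *On each of these tables, $G_{\max}=2nK$ and $\tau^*=3n$. Every sequence of plays satisfies*

$$G_{\max}-G\ge\sum_{h=1}^k\Delta_h|Z_h-Z_h^*|+\frac\rho3|Z-Z^*|.$$

*Proof.* The first $3n$ rounds have total cost $B+Z-Z^*$ and total reward $2nK+V-V^*$. Since $Z-Z^*\le nKc_{\min}$, the first two phases are paid. The unpaid rounds of Phase 3 cost at least $(Z-Z^*)^+$, and their reward is $\rho$ times their cost. Thus

$$\begin{aligned}2nK-G&\ge V^*-V+\rho(Z-Z^*)^+\\&=\sum_{h=1}^k(\lambda-s_h)(Z_h-Z_h^*)+\big[\rho(Z-Z^*)^+-\lambda(Z-Z^*)\big].\end{aligned}\tag7$$

By (5) and (6), the $h$-th summand is at least $\Delta_h|Z_h-Z_h^*|$. The bracket is at least $\rho|Z-Z^*|/3$, because $\lambda\in[\rho/3,2\rho/3]$. The target set gains exactly $2nK$, so it is optimal. Every optimal set has $Z=Z^*$, and so spends exactly $B$ in $3n$ rounds. ∎

In particular, revealing $G_{\max}$ and $\tau^*$ gives no information about the table. Now fix a deterministic strategy and two distinct tables $(\sigma,v)$ and $(\sigma',v')$.

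Suppose that $\sigma\ne\sigma'$, and let $h$ be the largest index at which they differ. The tables agree until the end of stage $h$, so $Z_h$ is the same on both. However, $Z_h^*$ is 0 on one table and $W_h$ on the other. By Lemma 5, the two regrets sum to at least

$$\Delta_hW_h\ge\frac{\rho\,nK\theta\,2^{-k}}{24\cdot16\cdot32}=:\varepsilon.$$

Suppose instead that $\sigma=\sigma'$. The tables then agree throughout Phase 1, so $Z$ is the same on both. By (6), the two values of $Z^*$ differ by at least $nK\theta2^{-k}/16$. The two regrets again sum to at least $\varepsilon$.

Each run therefore has regret below $\varepsilon/2$ on at most one table, and its regret is never negative. For every seed, at least half of the tables give regret at least $\varepsilon/2$ to all $2^b$ runs. Averaging over tables and seeds yields $\mathcal R_b\ge\varepsilon/4$. The stated bound follows from $nK\ge\rho B/4$, $\rho^2\theta=(\rho-1)/4$ and $2^{-k}\ge2^{-b/2}/2$.

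For the last claim, replace each reward by $c_i(t)+\frac{1-c_{\min}}2r_i(t)$. This lies in $[c_i(t),1]$, because $c_i(t)\le c_{\min}+2\theta\le(1+c_{\min})/2$. The new gain is at most $B+\frac{1-c_{\min}}2G$, with equality for the target set. Every regret is thus at least $(1-c_{\min})/2$ times its former value, and the same argument applies. ∎

### Proof of Theorem 4

With unit costs, exactly $n=\lfloor B/K\rfloor$ rounds are paid, and $Kn\ge B/2\ge N/2$. Let

$$m=\lceil2Kn/N\rceil,\qquad\eta=\frac1{10\sqrt m}.$$

Then $m\le n$ and $m\le4Kn/N$. Draw independent labels $\chi_i\sim\mathrm{Bern}(K/N)$. Given the labels, draw all rewards independently, with $r_i(t)\sim\mathrm{Bern}(1/2+\eta\chi_i)$.

The number $H=\sum_i\chi_i$ of good arms has mean $K$ and variance at most $K$. Hence $\mathbb E\min(H,K)=K-\frac12\mathbb E|H-K|\ge K-\sqrt K/2\ge0.9K$, and

$$\mathbb E\,G_{\max}\ge Kn/2+0.9\,\eta nK.\tag8$$

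For a deterministic run, let $n_i$ be the number of paid plays of arm $i$. Define $y_i=\min(n_i,m)/m$ and $U=\sum_i\chi_iy_i$. To take a maximum over $2^b$ runs, we need an exponential moment of $U$, which is bounded in Appendix B.

**Lemma 6.** *Every deterministic run satisfies $\mathbb E\,e^{U/4}\le e^{0.183K}$.*

Since $n_i\le ny_i$, the gain satisfies $G\le Kn/2+\eta nU+S$, where $S$ is the sum of the $Kn$ collected rewards, each centered at its mean given the labels. Hoeffding's lemma gives $\mathbb Ee^{\zeta S}\le e^{\zeta^2Kn/8}$ for all $\zeta$.

Fix the seed and apply the inequality $\mathbb E\max_zA_z\le\zeta^{-1}\log\sum_z\mathbb Ee^{\zeta A_z}$, valid for $\zeta>0$. Using $b\le10^{-4}K$ and $\eta n\ge\sqrt n/10$, we obtain

$$\mathbb E\max_zU_z\le4(b\log2+0.183K)\le0.74K,\qquad\mathbb E\max_zS_z\le\sqrt{\tfrac12Knb\log2}\le0.06\,\eta nK.$$

Together with (8), the expected regret is at least

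$$0.1\,\eta nK=\frac{Kn}{100\sqrt m}\ge\frac{\sqrt{NKn}}{200}\ge\frac{\sqrt{NB}}{300}.$$

This holds for every seed, so some fixed table attains the bound in expectation over the seed. ∎

### Proof of Theorem 5

For the upper bound, we take a product of $d$ relays and replace Lemma 4 by Brouwer's fixed point theorem. For the lower bound, we concatenate $d$ copies of Phase 1. The complete proof is in Appendix C.

## 4 Discussion and Conclusion

We determined how much advance information adversarial budget-constrained bandits with multiple plays require. The optimal gain, which is the natural input to `Exp3`-type algorithms, does not prevent linear regret at any precision. A price and a switch-off time, each given to $b/2$ bits, reduce the regret to order $B2^{-b/2}$, until the usual cost of learning takes over. In the range of Theorem 1, no other message of the same length improves this term by more than a constant factor.

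Several questions remain. Our bounds on the second term differ by $\sqrt{\log B}$. Those on the first term differ by a factor of order $1/c_{\min}$, although both vanish linearly as $c_{\min}\to1$. The lower bounds do not cover $K>N/2$, or all lengths up to $\log_2\binom NK$. If the oracle cannot see the seed, Proposition 1 gives the optimal tradeoff only down to regret of about $B^{3/4}$, and it would be interesting to know whether it changes below that level. Finally, one could ask how the regret degrades when the price comes from an inaccurate forecast.

## Appendix A: Proofs for Upper Bounds

### Proof of Lemma 2

If $N\Lambda>KT$, the left-hand side is at most $KT\le\Gamma$. We may therefore assume $N\Lambda\le KT$, which gives $N\Lambda\le\Gamma$. Note also that $K\Lambda/\gamma=\gamma NT=\Gamma$.

Define $u\in\mathcal P$ by $u_i=(1-1/T)\mathbb 1(i\in a)+K/(NT)$. For all $p\in\mathcal P$ we have $0\le D(u,p)\le K\log(NT/K)\le K\Lambda$.

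A Bregman projection onto a convex set does not increase the divergence from a point of that set (Cesa-Bianchi and Lugosi 2006, Lemma 11.3). With $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, this gives

$$D(u,p(t+1))\le D(u,w)\le D(u,p(t))+\gamma\langle u-p(t),\hat\ell(t)\rangle+\frac{\gamma^2}2\sum_ip_i(t)\hat\ell_i(t)^2.$$

Let $O_i(t)=\mathbb 1(i\in a_t,\xi_t=e_0)$. Then $p_i(t)\hat\ell_i(t)=\ell_i(t)O_i(t)-\gamma\hat\ell_i(t)\le1$. Summing over $I$ yields

$$\sum_{t\in I}\mathbb 1(\xi_t=e_0)\,\ell_{a_t}(t)\le\frac{K\Lambda}\gamma+\sum_i\Big(u_i+\frac{3\gamma}2\Big)\sum_{t\in I}\hat\ell_i(t).\tag9$$

With $x=\gamma\ell_i(t)O_i(t)/p_i(t)$, we have $\gamma\hat\ell_i(t)\le x/(1+x)\le\log(1+x)$. Given the past, $O_i(t)$ has mean $p_i(t)/F$. The conditional mean of $\exp(\gamma\hat\ell_i(t))$ is thus at most $\exp(\gamma\ell_i(t)/F)$. By Markov's inequality, with probability at least $1-N\exp(-\Lambda)$,

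$$\sum_{t\in I}\hat\ell_i(t)\le\frac1F\sum_{t\in I}\ell_i(t)+\frac\Lambda\gamma\qquad\text{for all }i.$$

Substituting this into (9), and using $F\ge2$ and $\sum_{t\in I}\langle u,\ell(t)\rangle\le\sum_{t\in I}\ell_a(t)+K$, we get

$$\sum_{t\in I}\Big(\mathbb 1(\xi_t=e_0)\,\ell_{a_t}(t)-\frac{\ell_a(t)}F\Big)\le\frac K2+\frac{2K\Lambda}\gamma+\frac{3\gamma NT}4+\frac{3N\Lambda}2\le4.75\,\Gamma.\tag{10}$$

The coin $\xi_t$ is independent of $a_t$ and of the past. By the Azuma–Hoeffding inequality, each of the following fails with probability at most $\exp(-\Lambda)$:

$$\sum_{t\in I}\big(\mathbb 1(\xi_t=e)-\mathbb 1(\xi_t=e_0)\big)\ell_{a_t}(t)\le K\sqrt{2T\Lambda},$$

$$\sum_{t\in I}\Big(\frac1F-\mathbb 1(\xi_t=e)\Big)\ell_a(t)\le K\sqrt{T\Lambda/2}.$$

The two right-hand sides sum to less than $2.25\,\Gamma$. Adding both inequalities to (10) proves the lemma. ∎

### Proof of Proposition 1

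The derivation of (2) and (3) did not use the optimality of $a^*$. Both remain valid for any fixed set and any number of rounds in place of $(a^*,\tau^*)$.

(a) Use `Relay` with $b=\lceil\log_2B\rceil+1$ and $\delta=1/2$. Before passing observations to the learners, round $r_i(t)$ and $c_i(t)-c_{\min}$ down to multiples of $1/T$. The plays then depend only on the seed, the advice and the rounded table.

There are at most $(T+1)^{2NT}2^NT<(T+1)^{4NT}$ triples consisting of a rounded table, a set and a number of rounds. Call a seed *good* for a triple if some run satisfies the conclusion of Lemma 4 for it. A random seed is good with probability at least $1/2$. By the union bound, there is a fixed list of $\lceil4NT\log_2(T+1)\rceil$ seeds that contains a good seed for every triple.

The oracle names a seed from this list and a run, using $O(\log B)$ bits. Rounding changes each of $X$ and $Y$ by at most $K$. By Lemma 1, the regret exceeds the bound of Theorem 2 by at most $(1+\rho)K$.

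(b) Let $\Lambda_0=\log(24NT^4)$. If $b\le1$ or $N\Lambda_0>KT$, the claim follows from $G_{\max}\le KT$. Otherwise, put $T'=\lceil\sqrt{NT\Lambda_0/K}\,\rceil\le T$, and cover $[T]$ by $L\le2T/T'$ consecutive blocks of length $T'$.

On each block, use an independent copy of `Relay` with horizon $T'$, with $\delta=1/(2T)$, and with the same advice $z$. Now $M=\min(T',\lceil2^{b/2}/3\rceil)$. A block's contribution to $X_z-\lambda(z)Y_z$ is always at least $-\rho KT'$. Summing (2) and (3) over the blocks and taking expectations gives

$$|\mathbb EY_{z+1}-\mathbb EY_z|=O(KT/M),$$

$$\mathbb EX_z-\lambda(z)\,\mathbb EY_z\ge-O\big(L\sqrt{NKT'\Lambda_0}+KT/M\big).$$

Lemma 4, applied to these expectations, selects a $z$ that depends only on the table. The variable $Y_z$ is a sum of $L$ independent terms of magnitude at most $KT'$, so $\mathbb EY_z^+\le(\mathbb EY_z)^++KT'\sqrt L$. By Lemma 1, the expected regret is

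$$O\Big(B2^{-b/2}+T\sqrt{NK\Lambda_0/T'}+K\sqrt{TT'}\Big)=O\Big(B2^{-b/2}+B^{3/4}(N\log B)^{1/4}\Big).\qquad∎$$

## Appendix B: Proofs for Lower Bounds

### Proof of Lemma 6

Let $P$ be the joint law of the labels and the run's observations. Let $Q$ be the law under which the first $m$ plays of every arm return fair coins, while the labels and all later plays are generated as under $P$.

Under $Q$, we may postpone drawing $\chi_i$ until arm $i$ has been played $m$ times, or until the end if this never happens. At that moment $y_i\in[0,1]$ is already determined. By convexity, the conditional mean of $e^{\chi_iy_i/2}$ is

$$1+\frac KN\big(e^{y_i/2}-1\big)\le\exp\Big(\frac KN(\sqrt e-1)\,y_i\Big).$$

Multiplying these factors in the order in which the labels are drawn gives

$$\mathbb E_Q\exp\Big(\frac U2-\frac KN(\sqrt e-1)\sum_iy_i\Big)\le1.$$

Since $\sum_iy_i\le Kn/m\le N/2$, it follows that $\mathbb E_Qe^{U/2}\le\exp(K(\sqrt e-1)/2)$.

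The likelihood ratio $dP/dQ$ is a product of at most $mH$ factors $1\pm2\eta$, one for each of the first $m$ plays of each good arm. Under $Q$, given the labels and the past, each factor has second moment $1+4\eta^2$. Thus

$$\mathbb E_Q(dP/dQ)^2\le\mathbb E(1+4\eta^2)^{mH}\le\mathbb Ee^{0.04H}\le\exp\big(K(e^{0.04}-1)\big).$$

By the Cauchy–Schwarz inequality,

$$\log\mathbb E_Pe^{U/4}\le K\Big(\frac{\sqrt e-1}4+\frac{e^{0.04}-1}2\Big)<0.183K.\qquad∎$$

## Appendix C: Proofs for Multiple Budgets

### Proof of Theorem 5

**Upper bound.** The claim is trivial for $b<2d$. Otherwise, choose $M$ as in `Relay` with $\lfloor b/d\rfloor$ bits, and let $\xi_t$ be uniform on $\{0,1\}^d$. Learner $\mathbf j\in\{0,\dots,M\}^d$ has home $\mathbf j\bmod2$ and losses

$$\frac{c_{\min}}d\Big[1-r_i(t)+\sum_l\lambda_{j_l}\big(c_{i,l}(t)-c_{\min}\big)\Big]\in[0,1].$$

Run $\mathbf z\in\{0,\dots,2M^2\}^d$ follows learner $(J_{z_l}(t,\xi_{t,l}))_{l\in[d]}$ in round $t$. There are at most $2^b$ runs. Let $Y_l(\mathbf z)$ be the excess cost for budget $l$. The proof of Lemma 1, applied to a budget that ends the game, gives

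$$G_{\max}-G_{\mathbf z}\le-X_{\mathbf z}+\rho\sum_lY_l(\mathbf z)^++K.\tag{11}$$

Lemma 3(a), applied in each coordinate, shows that a learner is followed only if it has received all of its earlier home feedback. Its proposals are therefore the same in all runs. By Lemma 3(b), changing one coordinate of $\mathbf z$ by one changes each $Y_l$ by at most $2KT/M$.

For each face of the coin, the learner followed changes at most $d$ times. The rounds up to $\tau^*$ thus split into at most $2^d(d+1)$ pieces covered by Lemma 2. Take $\Lambda=O(\log B)$ large enough for a union bound over all learners, intervals and faces. As in (3), with probability at least $1-1/(2T)$, all runs satisfy

$$X_{\mathbf z}-\sum_l\lambda(z_l)Y_l(\mathbf z)\ge-O(\Gamma+KT/M).\tag{12}$$

Extend $Y=(Y_1,\dots,Y_d)$ to the cube $[0,2M^2]^d$ by multilinear interpolation on each grid cell. Let $\Pi$ be the projection onto the cube. By Brouwer's theorem, the continuous map $x\mapsto\Pi(x+Y(x))$ has a fixed point $x$. At this point, $Y_l(x)<0$ implies $x_l=0$, and $Y_l(x)>0$ implies $x_l=2M^2$. For $\mathbf z=\lfloor x\rfloor$, it follows that

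$$\rho Y_l(x)^+-\lambda(z_l)Y_l(x)=0\qquad\text{for all }l.$$

We have $|Y_l(\mathbf z)-Y_l(x)|\le2dKT/M$, and $y\mapsto\rho y^+-\lambda(z_l)y$ is $\rho$-Lipschitz. Hence (11) and (12) bound the regret of run $\mathbf z$ by $O(\Gamma+KT/M)$. This is of the stated order, and the failure event adds at most $K$ in expectation.

**Lower bound.** Theorem 4 applies unchanged when all $d$ costs equal 1. If $B<C(b+1)K$, then $B2^{-b/(2d)}=O(\sqrt{NB})$, and there is nothing more to prove. Otherwise, let $k=\lceil(b+1)/(2d)\rceil$, and define $n$ and $\Sigma$ as in the proof of Theorem 3.

Phase 1 now consists of $d$ consecutive copies of the construction in case (i), with $\lfloor n/d\rfloor$ and $\lfloor K/d\rfloor$ in place of $n$ and $K$. Copy $l$ has its own special arms and its own parameters $(\sigma^l,v^l)$. Its slopes are divided by $d$, and its sizes are added only to cost $l$, the other costs being $c_{\min}$. In leftover rounds, all sizes are 0. For large enough $C$, each copy fits into its share of rounds and arms, and (4) holds.

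The target set contains the special arms prescribed by all copies and is completed with non-special arms. Let $Z^l$ and $V^l$ be the total size and reward in copy $l$. In Phase 2, cost $l$ equals $c_{\min}+(\Sigma-Z^{l*})/(nK)$, and the reward is $1-\sum_lV^{l*}/(nK)$. Phase 3 is unchanged.

The reward lost in Phase 3 is at least $\rho\max_l(Z^l-Z^{l*})^+$. Therefore

$$2nK-G\ge\sum_l\Big[V^{l*}-V^l+\frac\rho d\,(Z^l-Z^{l*})^+\Big].$$

The $l$-th summand is $1/d$ times the right-hand side of (7) for copy $l$ with its original slopes. In particular, every summand is nonnegative, and the target set is optimal.

Given two distinct tables, apply the comparison that follows Lemma 5 to the first copy in which their parameters differ. It shows that the two regrets of any deterministic strategy sum to $\Omega(B2^{-k})$. There are $4^{kd}\ge2^{b+1}$ tables, so the same averaging gives $\mathcal R_b=\Omega(B2^{-b/(2d)})$. ∎
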